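\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tcolorbox}
\usepackage[hidelinks]{hyperref}

\tcbset{size=small}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\minmax}{\textnormal{\textsc{Min-Max}}}
\newcommand{\minmaxdec}{\textnormal{\textsc{Min-Max-Dec}}}
\newcommand{\tdm}{\textnormal{3DM}}

\title{Two Against, One in Favor:\\
A Simpler Hardness Proof for Temporal Voting Over Public Chores}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In temporal voting over public chores, one project is selected at each timestep, and an agent incurs a unit of disutility whenever she disapproves of the selection. Elkind, Neoh, and Teh proved that it is NP-complete to decide whether every agent's disutility can be kept within a given bound, even with two projects, at most two disapprovals per project and timestep, and a single checkpoint. Their proof inherits the bound on disapprovals from a bounded-occurrence version of satisfiability. We obtain the same theorem from unrestricted three-dimensional matching, by one double count. The same instances show that the existence of an equitable outcome is NP-complete, again with two projects and at most two disapprovals per project and timestep. We also give a shorter and slightly sharper analysis of their approximation algorithm for the maximum final disutility.
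\end{abstract}

\section{Introduction}

A town council has a list of proposed street events, and must either hold or cancel each of them. Every event would disturb two households and bring customers to one shop. Each household will put up with one event at most, while each shop insists on at least one. The council would like to meet all of these demands.

This is a very small-scale form of the conflict that Elkind, Neoh, and Teh~\cite{ENT25} model as \emph{temporal voting over public chores}: every decision has two options, and neither option upsets more than two agents. Their main hardness theorem says that minimizing the largest disutility is intractable under exactly these restrictions. The number two is the threshold, as they also give a polynomial-time algorithm for the case where each option upsets at most one agent.

Why are two objectors enough? The council's problem suggests a short answer. Suppose that there are $q$ northern households, $q$ southern households, and $q$ shops, and that each event involves one agent of each kind. The households allow at most $q$ events, and the shops require at least $q$. So every demand must be met with equality, and the council is looking for a perfect three-dimensional matching.

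\subsection{Our Contributions}

In Section~\ref{sec:hard}, we turn this observation into a complete proof of the hardness theorem \cite[Theorem~3.2]{ENT25}, with all of its restrictions. The only external fact in the proof is Karp's theorem that three-dimensional matching is NP-complete~\cite{Karp72}. The input is used as given, without preprocessing and without any bound on how often an element occurs. The bound on the number of objectors comes instead from splitting each triple into two agents who object to selecting it and one who objects to rejecting it.

In Section~\ref{sec:approx}, we consider approximation. We recover the $\frac32$ inapproximability bound \cite[Corollary~3.6]{ENT25}; for this corollary, and only for it, we use the bounded-occurrence version of three-dimensional matching. We then revisit the rounding algorithm of \cite[Theorem~3.7]{ENT25}. The method there remains theirs, but we read both of its guarantees off one inequality, and improve the second.

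In Section~\ref{sec:eq}, we show that our reduction, unchanged, also proves that deciding the existence of an equitable outcome is NP-complete. This replaces the separate reduction behind \cite[Theorem~7.2]{ENT25}, and adds the restriction to at most two objectors.

\subsection{Related Work}

\paragraph{Temporal Voting}
Deltl \emph{et al.}~\cite[Theorem~2]{DFB23} and Elkind \emph{et al.}~\cite[Theorem~3.3]{ENT24} prove hardness of egalitarian welfare for two candidates and approval preferences, by representing variables as timesteps and clauses as agents. The proof in~\cite{ENT25}, which is the closest to our work, uses this representation for disapprovals. From these papers we keep the use of a timestep as a binary choice, and from~\cite{ENT25} the use of timesteps at which an agent cannot avoid disutility.

\paragraph{Restricted Satisfiability}
When clauses are agents, the number of objectors to a project is the number of occurrences of a literal. A bound on the former must therefore be imported from a theorem about the latter. Accordingly, the proof in~\cite{ENT25} starts from formulas with at most three occurrences per variable, whose hardness is due to Tovey~\cite{Tovey84}. It then eliminates unit clauses, and distinguishes clauses of lengths two and three. One could skip these last steps by invoking the hardness of formulas with exactly three literals per clause and exactly two occurrences per literal~\cite{BKS03}. That result, however, is already a special case of the voting problem in different notation, so its gadgets would be doing all the work. Our proof of the theorem uses neither result.

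\paragraph{Scheduling}
Two of the ideas we use come from scheduling on unrelated machines. In their reduction from three-dimensional matching, Lenstra \emph{et al.}~\cite{LST90} force an element to be covered by allowing all but one of its triples to be discarded; we treat the shops in the same way. Counting the fractional decisions in a basic solution of a linear program, as in~\cite{ENT25} and Section~\ref{sec:approx}, goes back at least to Potts~\cite{Potts85}.

\section{Preliminaries}

We follow the notation of~\cite{ENT25}. An \emph{instance} has a set $N$ of $n$ agents, a set $P=\{p_1,\dots,p_m\}$ of projects, and a set $T=\{1,\dots,\ell\}$ of timesteps. It specifies, for all $i\in N$ and $k\in T$, the set $D_{ik}\subseteq P$ of projects that $i$ \emph{disapproves} of at timestep $k$. We write
\[
\gamma=\max_{k\in T,\;p\in P}\,|\{i\in N: p\in D_{ik}\}|.
\]
An \emph{outcome} is a sequence $\mathbf o=(o_1,\dots,o_\ell)\in P^\ell$. The \emph{disutility} of agent $i$ up to timestep $t$ is $d_i(\mathbf o^{(t)})=|\{k\le t:o_k\in D_{ik}\}|$, and we abbreviate $d_i(\mathbf o^{(\ell)})$ to $d_i(\mathbf o)$.

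An instance of \emph{three-dimensional matching} (\tdm) consists of pairwise disjoint sets $X,Y,Z$ of a common size $q$ and a nonempty set of triples $E\subseteq X\times Y\times Z$. For $M\subseteq E$, let $\deg_M(i)$ be the number of triples of $M$ that contain the element $i$. The question is whether there is a \emph{perfect matching}, that is, a set $M\subseteq E$ with $\deg_M(i)=1$ for all $i\in X\cup Y\cup Z$. This problem is NP-complete~\cite{Karp72}.

\section{Egalitarian Welfare Optimization}

The \minmax{} objective is to minimize $\max_{i\in N}d_i(\mathbf o)$. Its decision version allows bounds to be imposed at several checkpoints.

\begin{tcolorbox}[title=\minmaxdec]
\textbf{Input}: An instance, and a set $\mathbf A$ of $\tau$ pairs $(t_j,\lambda_j)\in T\times\{0,\dots,\ell\}$, nondecreasing in both coordinates.
\tcblower
\textbf{Question}: Does some outcome $\mathbf o$ satisfy $d_i(\mathbf o^{(t)})\le\lambda$ for all $i\in N$ and all $(t,\lambda)\in\mathbf A$?
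\end{tcolorbox}

\subsection{Hardness of Minimizing the Maximum Disutility}\label{sec:hard}

In the following proof, $X$ and $Y$ are the households and $Z$ is the set of shops.

\begin{theorem}[Elkind, Neoh, and Teh~\cite{ENT25}]\label{thm:main}
The restriction of \minmaxdec{} to inputs with $m=2$, $\gamma=2$, and $\tau=1$ is \emph{NP}-complete.
\end{theorem}

\begin{proof}
An outcome is a certificate, so the problem is in NP. Given a \tdm{} instance, let $N=X\cup Y\cup Z$ and $P=\{p_1,p_2\}$. Put $b_i=1$ for $i\in X\cup Y$ and $b_i=\deg_E(i)-1$ for $i\in Z$, and let $\lambda=\max_{i\in N}b_i$. Create
\begin{itemize}
\item for each triple $(x,y,z)\in E$, one timestep at which $x$ and $y$ disapprove of $p_1$ and $z$ disapproves of $p_2$;
\item for each agent $i$, another $\lambda-b_i$ timesteps at which $i$ disapproves of both projects.
\end{itemize}
There are no other disapprovals, and $\mathbf A=\{(\ell,\lambda)\}$. Since $1\le\lambda\le|E|\le\ell$, this is a valid input, constructed in polynomial time, with $m=\gamma=2$ and $\tau=1$.

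For an outcome $\mathbf o$, let $M$ be the set of triples at whose timesteps $p_1$ is selected. Every subset of $E$ arises in this way. The timesteps of the first kind cost agent $i$ exactly $\deg_M(i)$ if $i\in X\cup Y$, and $\deg_E(i)-\deg_M(i)$ if $i\in Z$. Adding $\lambda-b_i$ gives
\begin{equation}\label{eq:key}
d_i(\mathbf o)-\lambda=
\begin{cases}
\deg_M(i)-1 & \text{if } i\in X\cup Y,\\
1-\deg_M(i) & \text{if } i\in Z.
\end{cases}
\end{equation}
If $M$ is a perfect matching, then every disutility equals $\lambda$. Conversely, if every disutility is at most $\lambda$, then $\deg_M\le1$ on $X\cup Y$ and $\deg_M\ge1$ on $Z$. As each triple has one element in each part,
\[
q\le\sum_{z\in Z}\deg_M(z)=|M|=\sum_{x\in X}\deg_M(x)=\sum_{y\in Y}\deg_M(y)\le q.
\]
All three sums thus equal $q$, so every term equals $1$, and $M$ is a perfect matching.
\end{proof}

\subsection{Approximating the Maximum Disutility}\label{sec:approx}

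\tdm{} remains NP-complete when no element lies in more than three triples \cite[Problem~SP1]{GJ79}. On such inputs, our reduction yields the inapproximability bound of~\cite{ENT25}.

\begin{corollary}
Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm approximates \minmax{} within a factor $\rho<\frac32$, even when $m=\gamma=2$.
\end{corollary}

\begin{proof}
For these inputs $\lambda\in\{1,2\}$, so $\rho\lambda<\lambda+1$. Disutilities are integers, and hence a $\rho$-approximate outcome has maximum disutility at most $\lambda$ if and only if a perfect matching exists.
\end{proof}

On the positive side, call a timestep \emph{contested} if no project is free of disapprovals at that timestep, and let $\ell^+$ be the number of contested timesteps. Elkind \emph{et al.}~\cite{ENT25} obtain the ratio $\min(m,1+n^2/\ell^+)$ by solving a linear relaxation and selecting a project of largest weight at each timestep. Both terms can be traced to one fact: if $s$ projects share a unit of weight, the heaviest has at least $1/s$ of it.

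We use the standard result on basic solutions~\cite{Schrijver86}: if a rational linear program in nonnegative variables has $r$ further constraints and attains its optimum, then an optimal solution with at most $r$ positive variables can be found in polynomial time.

\begin{theorem}\label{thm:approx}
There is a polynomial-time algorithm for \minmax{} that is exact when $\ell^+=0$, and otherwise has approximation ratio $\min\bigl(m,\,1+\frac{n(n-1)}{2\ell^+}\bigr)$.
\end{theorem}

\begin{proof}
Uncontested timesteps can be decided at no cost to anyone, so assume that $\ell=\ell^+\ge1$. Minimize $\eta$ over nonnegative variables $\eta$ and $(w_{pk})_{p\in P,k\in T}$, subject to
\[
\sum_{p\in P}w_{pk}=1\quad(k\in T),\qquad\qquad
\sum_{k\in T}\sum_{p\in D_{ik}}w_{pk}\le\eta\quad(i\in N).
\]
Take an optimal solution with at most $\ell+n$ positive variables. Every outcome gives a feasible solution, so $\eta$ is at most the optimal \minmax{} value. Since all timesteps are contested, adding up the agents' constraints gives $n\eta\ge\ell$. In particular, $\eta$ is one of the positive variables. The numbers $s_k=|\{p:w_{pk}>0\}|\in\{1,\dots,m\}$ therefore satisfy $\sum_{k\in T}(s_k-1)\le n-1$.

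Let $o_k$ be a project $p$ that maximizes $w_{pk}$. Every positive integer $s$ satisfies $\frac1s\ge1-\frac{s-1}2$, so for each agent $i$,
\[
\eta\;\ge\sum_{k:\,o_k\in D_{ik}}\frac1{s_k}\;\ge\;
\max\Bigl(\frac{d_i(\mathbf o)}m,\;d_i(\mathbf o)-\frac{n-1}2\Bigr).
\]
Thus $d_i(\mathbf o)\le m\eta$ and, using $n\eta\ge\ell$, also $d_i(\mathbf o)\le\eta+\frac{n-1}2\le\bigl(1+\frac{n(n-1)}{2\ell}\bigr)\eta$.
\end{proof}

\section{Equitability}\label{sec:eq}

An outcome is \emph{equitable} if it gives all agents the same disutility. Elkind \emph{et al.}~\cite{ENT25} prove hardness for this notion by a separate reduction from \textsc{1-in-3-SAT}. Equation~\eqref{eq:key} makes a second construction unnecessary.

\begin{theorem}\label{thm:eq}
It is \emph{NP}-complete to decide whether an instance has an equitable outcome, even when $m=\gamma=2$.
\end{theorem}

\begin{proof}
Again, an outcome is a certificate. Consider the instance built in the proof of Theorem~\ref{thm:main}. A perfect matching gives every agent disutility $\lambda$. Conversely, suppose that every agent has disutility $\lambda+\delta$. By~\eqref{eq:key}, $\deg_M$ equals $1+\delta$ on $X\cup Y$ and $1-\delta$ on $Z$. Hence $q(1+\delta)=|M|=q(1-\delta)$, so $\delta=0$ and $M$ is a perfect matching.
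\end{proof}

\section{Conclusion}

Two objectors to one project and one objector to the other suffice to express a triple, and counting then turns the agents' one-sided demands into an exact matching condition. This gives the hardness theorems for egalitarian welfare and for equitability from a single reduction. A natural next step is to determine whether the same instances can simplify the hardness proofs for strategic manipulation in~\cite{ENT25}, which also start from satisfiability.

\end{document}
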